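\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep,leftmargin=2.6em}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Xad}{\mathcal X_{\mathrm{ad}}}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathfrak f}
\newcommand{\Rzero}{\mathcal R_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\overline\beta}
\newcommand{\gb}{\overline\gamma}
\newcommand{\dH}{d_{\mathrm{Hell}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the low-prevalence posterior limit\\
for a heterogeneous SIS reaction--diffusion model}
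\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian inference for a spatial susceptible--infected--susceptible
(SIS) model in which the initial infection and the observation noise both have
size $\eps$. Duong proved that the posterior lies within Hellinger distance
$O(\eps)$ of the posterior of the linearised model, uniformly for bounded
rescaled data. We derive this theorem from one contraction argument and the
arithmetic--geometric mean inequality. Once the infected density is divided by
$\eps$, the linearised model is the member $\eps=0$ of a Lipschitz family of
fixed-point problems. Existence, positivity, continuity in the coefficients and
the convergence rate then follow together. The proof covers prevalence and
incidence data, and it gives the stronger bound $C(1+|y|)\eps$ for every
rescaled datum $y$, which is sharp in order. We also give short proofs of
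Duong's second-order expansion and growth bounds for the principal eigenvalue.
\end{abstract}

\noindent\textbf{Key words.} Bayesian inverse problems, SIS epidemic model,
low-prevalence limit, uniform contraction, Hellinger distance

\smallskip
\noindent\textbf{MSC codes.} 62F15, 35K57, 35R30, 92D30

\section{Introduction}

While few individuals are infected, an epidemic evolves almost linearly. It is
therefore natural to fit early data with the linearised equations. One then
needs to know how much this replacement changes the inference.

We work with the SIS reaction--diffusion system introduced by Allen, Bolker,
Lou, and Nevai \cite{ABLN}. Duong \cite{Duong} studies the recovery of its
coefficients in the Bayesian framework of \cite{Stuart}. The central result of
that paper is that, for an initial infection and a noise level of size $\eps$,
the nonlinear posterior converges to the linearised one at rate $O(\eps)$ in
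Hellinger distance \cite[Theorem~5.3 and Corollary~5.5]{Duong}. The proof has
four stages. Solutions are constructed by truncation and controlled by testing
with negative parts and by comparison. An energy estimate gives continuity in
the coefficients. A second energy estimate bounds the linearisation remainder.
Finally, a perturbation theorem for posteriors treats the likelihoods and their
normalizing constants separately.

We replace the first three stages by a single one. Let $S$ be the susceptible
density, write the infected density as $I=\eps u$, and set
\begin{equation}\label{eq:h}
 h_\eps(S,u)=\frac{Su}{S+\eps u}.
\end{equation}
With transmission rate $\beta$ and recovery rate $\gamma$, the model becomes
\begin{equation}\label{eq:scaled}
 \begin{aligned}
 \partial_tS-d_S\Delta S&=-\eps\beta h_\eps(S,u)+\eps\gamma u, & S(0)&=S_0,\\
 \partial_tu-d_I\Delta u&=\beta h_\eps(S,u)-\gamma u, & u(0)&=i_0 .
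 \end{aligned}
\end{equation}
Since $h_0(S,u)=u$, the linearised model is this same system at $\eps=0$. The
contraction that constructs the solution therefore also measures its distance
from the linearised solution, and no equation for a remainder is needed.

We obtain the following results.
\begin{enumerate}[label=(\roman*)]
\item We solve \eqref{eq:scaled} by one contraction argument, for all admissible
coefficients at once, and find that the solution is Lipschitz in
$\eps\in[0,1]$ (Proposition~\ref{prop:forward}).
\item We deduce the posterior limit for prevalence and joint data under the
hypotheses of \cite{Duong} (Theorem~\ref{thm:main}). For data of norm at most
$R$ our constant is $C(1+R)$, whereas the proof in \cite{Duong} gives a constant
growing like $e^{cR^2}$. The linear growth cannot be improved
(Remark~\ref{rem:sharp}).
\item We recover the uniform expansions and the growth bounds of
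\cite[Theorems~5.1, 5.2 and~5.8]{Duong} (Theorems~\ref{thm:expansion}
and~\ref{thm:growth}). They are not used in (ii).
\end{enumerate}

The individual tools are classical. Obtaining parameter dependence from a
uniform contraction is standard for semilinear parabolic equations
\cite{Henry}. So is adding a multiple of the unknown to both sides to make a
reaction nonnegative \cite{Pao}. The exponentially weighted norm is due to
Bielecki \cite{Bielecki}. Our Hellinger estimate is a form of Cassels' reverse
Cauchy--Schwarz inequality \cite[Appendix]{Watson}. A bound of the same kind,
also free of normalizing constants, is given by van der Vaart and van Zanten
\cite[Lemma~3.1]{vdVvZ}, and related bounds in terms of Hilbert's projective
metric appear in \cite{RKW}. The pointwise bounds that define our invariant set
are those of \cite[Theorem~3.1]{Duong}, and the variables $(S,I/\eps)$ are used
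for numerical integration in \cite[Appendix~C]{Duong}. We assume no result of
that paper.

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:forward} contains
the contraction argument and Section~\ref{sec:bayes} the Hellinger estimate.
Section~\ref{sec:low} proves the posterior limit, followed by the expansions and
the growth bounds. Section~\ref{sec:discussion} compares the two proofs.

\section{Model, parameters, and observations}\label{sec:model}

Let $\Omega\subset\R^d$, $1\le d\le3$, be a bounded connected $C^2$ domain and
put $Q_T=\Omega\times(0,T)$. The unknown is
$\theta=(\beta,\gamma,d_S,d_I)\in C(\overline\Omega)^2\times\R^2$. It ranges over
the set $\Xad$ defined by fixed bounds
\[
 0<\underline\beta\le\beta\le\bb,\qquad
 0<\underline\gamma\le\gamma\le\gb,\qquad
 0<\underline d\le d_S,d_I\le\overline d,
\]
which we equip with the supremum-norm topology. Fix $S_0,i_0\in L^\infty(\Omega)$
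with $S_0\ge s_*>0$ and $i_0\ge0$, and write $m=\norm{i_0}_{L^\infty}$. For
$0<\eps\le1$ the SIS system is
\begin{equation}\label{eq:SIS}
 \begin{aligned}
 \partial_tS-d_S\Delta S&=-\beta\F(S,I)+\gamma I, & S(0)&=S_0,\\
 \partial_tI-d_I\Delta I&=\beta\F(S,I)-\gamma I, & I(0)&=\eps i_0,
 \end{aligned}
\end{equation}
where $\F(S,I)=SI/(S+I)$ and $\F(0,0)=0$. We denote its nonnegative solution by
$(S^\eps_\theta,I^\eps_\theta)$. The linearised infected density $i_\theta$
solves
\begin{equation}\label{eq:linear}
 \partial_ti_\theta=L_\theta i_\theta,\quad i_\theta(0)=i_0,
 \qquad\text{where }L_\theta=d_I\Delta+\beta-\gamma .
\end{equation}
All equations carry homogeneous Neumann conditions and are understood weakly.
That is, each unknown lies in $\Z=C([0,T];L^2)\cap L^2(0,T;H^1)$, has time
derivative in $L^2(0,T;(H^1)^*)$, and satisfies its equation against all test
functions in $H^1(\Omega)$.

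Let $\mathcal O:C([0,T];L^2)^2\to\R^J$ be a bounded linear operator. The rescaled
observation maps are
\begin{equation}\label{eq:G}
 \G_\eps(\theta)=\eps^{-1}\mathcal O\bigl(I^\eps_\theta,\,
 \beta\F(S^\eps_\theta,I^\eps_\theta)\bigr)\quad(\eps>0),
 \qquad
 \G_0(\theta)=\mathcal O(i_\theta,\beta i_\theta).
\end{equation}
The prevalence experiment of \cite{Duong} is the case
$\mathcal O(v,w)=\mathcal O_Iv$, and the joint prevalence--incidence experiment
is the case $\mathcal O(v,w)=(\mathcal O_Iv,\mathcal O_Cw)$. Constants $C$ may
change from line to line, but they never depend on $\theta$, $\eps$, the datum
or the prior.

\section{Analysis of the forward problem}\label{sec:forward}

We use two textbook facts about the heat equation \cite{DL,Ouhabaz}.
\begin{enumerate}[label=(H\arabic*)]
\item The Neumann heat semigroup $P(t)=e^{t\Delta}$ is a strongly continuous
contraction semigroup on $L^2(\Omega)$ that preserves order and constants. In
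particular it is contractive on $L^\infty(\Omega)$.
\item For $\kappa>0$, $V\in L^\infty(\Omega)$, $v_0\in L^2(\Omega)$ and
$g\in L^2(Q_T)$, the problem $\partial_tv=(\kappa\Delta+V)v+g$, $v(0)=v_0$, has
exactly one weak solution, namely
\[
 v(t)=e^{t(\kappa\Delta+V)}v_0+\int_0^te^{(t-r)(\kappa\Delta+V)}g(r)\dd r .
\]
\end{enumerate}
The integral is taken in $L^2$ and preserves almost-everywhere inequalities.
Pairs are measured in the maximum norm.

\begin{proposition}\label{prop:forward}
For each $\eps\in[0,1]$ there is a continuous map
$z_\eps=(S_\eps,u_\eps):\Xad\times[0,T]\to L^2(\Omega)^2$ such that
$z_\eps(\theta,\cdot)$ solves \eqref{eq:scaled} and obeys the bounds
\begin{equation}\label{eq:bounds}
 S(\theta,t)\ge s_*e^{-\bb t},\qquad 0\le u(\theta,t)\le me^{\bb t}.
\end{equation}
For all $\eps,\eps'\in[0,1]$,
\begin{equation}\label{eq:lip}
 \sup_{\theta,t}\,\norm{z_\eps(\theta,t)-z_{\eps'}(\theta,t)}_{L^\infty}
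 \le C|\eps-\eps'|.
\end{equation}
Moreover, $u_0(\theta,\cdot)=i_\theta$, and for $\eps>0$ the pair
$(S_\eps,\eps u_\eps)(\theta,\cdot)$ is the only nonnegative weak solution of
\eqref{eq:SIS}.
\end{proposition}

\begin{proof}
Add $\bb S$ to both sides of the first equation in \eqref{eq:scaled} and $\gb u$
to both sides of the second. By (H2), it suffices to find a fixed point of
\[
 (\T_\eps z)(\theta,t)=E_\theta(t)(S_0,i_0)
 +\int_0^tE_\theta(t-r)F_{\theta,\eps}\bigl(z(\theta,r)\bigr)\dd r,
\]
where
\begin{align*}
 E_\theta(t)&=\operatorname{diag}\bigl(e^{-\bb t}P(d_St),\ e^{-\gb t}P(d_It)\bigr),\\
 F_{\theta,\eps}(S,u)&=\bigl(\bb S-\eps\beta h_\eps+\eps\gamma u,\ \
 (\gb-\gamma)u+\beta h_\eps\bigr).
\end{align*}
On the convex set $D=[s_*e^{-\bb T},\infty)\times[0,me^{\bb T}]\times[0,1]$ of
triples $(S,u,\eps)$, both $h_\eps$ and its gradient
$(\eps u^2,S^2,-Su^2)/(S+\eps u)^2$ are bounded. Hence there is $\ell>0$,
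independent of $\theta$ and $x$, with
\begin{equation}\label{eq:F-lip}
 |F_{\theta,\eps}(z)-F_{\theta,\eps'}(z')|\le\ell\bigl(|z-z'|+|\eps-\eps'|\bigr)
 \qquad\text{on }D .
\end{equation}
Let $\K$ be the set of continuous maps $z:\Xad\times[0,T]\to L^2(\Omega)^2$ that
satisfy \eqref{eq:bounds} and have finite norm
\[
 \norm z_\ell=\sup_{\theta,t}e^{-2\ell t}\norm{z(\theta,t)}_{L^\infty}.
\]
It contains $(s_*,0)$. It is complete, because uniform limits preserve both
\eqref{eq:bounds} and continuity in $L^2$.

We check that $\T_\eps$ maps $\K$ into itself. For $z\in\K$ the integrand is
bounded in $L^\infty$, and it is continuous in $(\theta,t,r)$ with values in
$L^2$ by \eqref{eq:F-lip} and the strong continuity of $P$. Thus $\T_\eps z$ is
bounded and continuous. Since $\eps h_\eps\le S$ and $0\le h_\eps\le u$, both
components of $F_{\theta,\eps}$ are nonnegative and the second is at most
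$(\bb+\gb)u$. By (H1), the first component of $\T_\eps z$ is therefore at least
$s_*e^{-\bb t}$, and the second lies between $0$ and
\[
 me^{-\gb t}+\int_0^te^{-\gb(t-r)}(\bb+\gb)\,me^{\bb r}\dd r=me^{\bb t}.
\]

Next, $E_\theta(t)$ is contractive on $L^\infty$ and
$\ell\int_0^te^{2\ell r}\dd r\le\frac12e^{2\ell t}$, so \eqref{eq:F-lip} gives
\begin{equation}\label{eq:contraction}
 \norm{\T_\eps z-\T_{\eps'}z'}_\ell\le\tfrac12\norm{z-z'}_\ell+\tfrac12|\eps-\eps'|,
 \qquad z,z'\in\K .
\end{equation}
Taking $\eps=\eps'$, we obtain a fixed point $z_\eps\in\K$ from Banach's theorem.
Taking $z=z_\eps$ and $z'=z_{\eps'}$, we obtain
$\norm{z_\eps-z_{\eps'}}_\ell\le|\eps-\eps'|$, which gives \eqref{eq:lip}.

At $\eps=0$ the equation for $u$ is \eqref{eq:linear}. For $\eps>0$ the identity
$\F(S,\eps u)=\eps h_\eps(S,u)$ turns \eqref{eq:scaled} into \eqref{eq:SIS}.
Finally, $\F$ is Lipschitz on $[0,\infty)^2$, since its partial derivatives lie
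in $[0,1]$. By (H2), the difference $w$ of two nonnegative weak solutions of
\eqref{eq:SIS} satisfies $\norm{w(t)}_{L^2}\le C\int_0^t\norm{w(r)}_{L^2}\dd r$,
so $w=0$.
\end{proof}

\section{The Bayesian inverse problem}\label{sec:bayes}

Let the prior $\mu_0$ be any Borel probability measure on $\Xad$, and let
$\Gamma\in\R^{J\times J}$ be a positive definite covariance matrix. Observations
with noise $N(0,\eps^2\Gamma)$ become, after division by $\eps$, data
$y=\G_\eps(\theta)+\eta$ with $\eta\sim N(0,\Gamma)$. For $\eps\in[0,1]$ the
posterior is the probability measure
\begin{equation}\label{eq:posterior}
 \mu_\eps^y(\mathrm d\theta)\propto e^{-\Phi_\eps(\theta;y)}\mu_0(\mathrm d\theta),
 \qquad
 \Phi_\eps(\theta;y)=\tfrac12\bigl|\Gamma^{-1/2}(y-\G_\eps(\theta))\bigr|^2 .
\end{equation}
We also write $\mu^y_{\mathrm{lin}}$ for the member $\eps=0$. For probability
measures with densities $f$ and $g$ with respect to $\mu_0$, the Hellinger
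distance is given by
\[
 \dH^2=\frac12\int\bigl(\sqrt f-\sqrt g\bigr)^2\dd\mu_0=1-\int\sqrt{fg}\dd\mu_0 .
\]

\begin{lemma}\label{lem:hellinger}
Let $\Phi,\Psi$ be bounded measurable functions with $|\Phi-\Psi|\le\delta$. The
probability measures $\mu\propto e^{-\Phi}\mu_0$ and $\nu\propto e^{-\Psi}\mu_0$
satisfy $\dH(\mu,\nu)\le\delta/\sqrt8$.
\end{lemma}

\begin{proof}
Let $Z$ and $Z'$ be the two normalizing constants. Then
\[
 \sqrt{ZZ'}\le\frac{Z+Z'}2
 =\int\cosh\Bigl(\frac{\Phi-\Psi}2\Bigr)e^{-(\Phi+\Psi)/2}\dd\mu_0
 \le\cosh(\delta/2)\,\sqrt{ZZ'}\,\bigl(1-\dH(\mu,\nu)^2\bigr).
\]
Cancelling $\sqrt{ZZ'}$ and using $\cosh x\le e^{x^2/2}$, we find
$\dH(\mu,\nu)^2\le1-e^{-\delta^2/8}\le\delta^2/8$.
\end{proof}

\section{Low-prevalence asymptotics}\label{sec:low}

\subsection{Posterior limits}

Our main theorem contains \cite[Theorem~5.3 and Corollary~5.5]{Duong}.

\begin{theorem}[Prevalence and joint observations]\label{thm:main}
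The posteriors \eqref{eq:posterior} are well defined, and
\begin{equation}\label{eq:main}
 \dH(\mu_\eps^y,\mu_{\eps'}^y)\le C(1+|y|)\,|\eps-\eps'|
 \qquad\text{for all }y\in\R^J\text{ and }\eps,\eps'\in[0,1].
\end{equation}
In particular, for every $R<\infty$,
\begin{equation}\label{eq:main-R}
 \sup_{|y|\le R}\dH(\mu_\eps^y,\mu^y_{\mathrm{lin}})\le C(1+R)\,\eps .
\end{equation}
The limiting likelihood is a function of $(\beta-\gamma,d_I)$ alone.
\end{theorem}

\begin{proof}
For every $\eps\in[0,1]$ we have
$\G_\eps=\mathcal O\bigl(u_\eps,\beta h_\eps(z_\eps)\bigr)$, and $h$ is bounded and
Lipschitz on $D$. Since $[0,T]$ is compact, Proposition~\ref{prop:forward} shows
that $\G_\eps$ is continuous on $\Xad$. It also gives
\[
 |\G_\eps|\le C,\qquad|\G_\eps-\G_{\eps'}|\le C|\eps-\eps'| .
\]
Thus $\Phi_\eps(\cdot\,;y)$ is bounded and measurable, and
\[
 |\Phi_\eps-\Phi_{\eps'}|
 =\bigl|(\G_\eps-\G_{\eps'})\cdot\Gamma^{-1}
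 \bigl(y-\tfrac12(\G_\eps+\G_{\eps'})\bigr)\bigr|
 \le C(1+|y|)\,|\eps-\eps'| .
\]
Lemma~\ref{lem:hellinger} gives \eqref{eq:main}, and \eqref{eq:main-R} is the
case $\eps'=0$. The last assertion concerns prevalence observations, for which
$\G_0(\theta)=\mathcal O_Ii_\theta$, and it follows from \eqref{eq:linear}.
\end{proof}

We stress that the last sentence of the theorem is asserted only for the
prevalence experiment $\mathcal O(v,w)=\mathcal O_Iv$, as in \cite{Duong}. With
incidence data the limiting likelihood also depends on $\beta$ through
$\beta i_\theta$. The bounds \eqref{eq:main} and \eqref{eq:main-R} hold for every
$\mathcal O$.

\begin{remark}\label{rem:average}
Gaussian data are unbounded, but \eqref{eq:main} can be integrated against their
law. If $y=\G_\eps(\theta^\dagger)+\eta$, then $\mathbb E|y|\le C$. Hence
$\mathbb E\,\dH(\mu_\eps^y,\mu_{\mathrm{lin}}^y)\le C\eps$, uniformly in
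$\theta^\dagger\in\Xad$.
\end{remark}

\begin{remark}\label{rem:sharp}
The order in \eqref{eq:main-R} is attained. Take $S_0=i_0=1$ and $T=\Gamma=1$, and
observe the spatial mean of the infected density at time $1$. Let the prior give
mass $1/2$ to each of two parameters $\theta_k$ with $\beta=\gamma=k$, $k=1,2$.
Then $\mu^y_{\mathrm{lin}}=\mu_0$. The solutions are constant in space, with
$u'=-k\eps u^2/(1+\eps)$, so
\[
 g_k:=\G_\eps(\theta_k)=\frac{1+\eps}{1+(k+1)\eps}\ge\frac12,\qquad
 g_1-g_2=\frac{\eps(1+\eps)}{(1+2\eps)(1+3\eps)}\ge\frac\eps6 .
\]
At $y=-R$ the two values of $\Phi_\eps$ differ by
$\delta=(g_1-g_2)\bigl(R+\frac12(g_1+g_2)\bigr)\ge(1+R)\eps/12$. The posterior
mass of $\theta_2$ is $\frac12+\frac12\tanh(\delta/2)$. Probabilities of an event
differ by at most $\sqrt2\,\dH$, and therefore
\[
 \dH(\mu_\eps^{-R},\mu_{\mathrm{lin}}^{-R})\ge\frac1{\sqrt8}\tanh\frac{(1+R)\eps}{24}.
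\]
The right-hand side is comparable to $\min\{1,(1+R)\eps\}$.
\end{remark}

\subsection{Uniform expansions}

The remaining results use the splitting
\begin{equation}\label{eq:split}
 \partial_tu_\eps=L_\theta u_\eps-\eps\beta k_\eps(z_\eps),\qquad
 k_\eps(S,u)=\frac{u^2}{S+\eps u},
\end{equation}
which follows from $h_\eps=u-\eps k_\eps$ and is the starting point in
\cite{Duong}. We need one more standard linear fact \cite{DL,Ouhabaz}.
\begin{enumerate}[label=(H\arabic*),start=3]
\item The semigroup in (H2) preserves order, and its norm on $L^\infty$ is at most
$e^{t\norm V_{L^\infty}}$. If $v_0=0$, then $\norm v_\Z\le C\norm g_{L^2(Q_T)}$,
where $C$ depends only on $T$, a lower bound for $\kappa$ and an upper bound for
$\norm V_{L^\infty}$.
\end{enumerate}
Write $\norm v_*=\norm v_\Z+\norm v_{L^\infty(Q_T)}$.

\begin{theorem}[Second-order expansion]\label{thm:expansion}
Put $S_\theta^{(0)}(t)=P(d_St)S_0$, and let $j_\theta$ solve
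$\partial_tj_\theta=L_\theta j_\theta-\beta i_\theta^2/S_\theta^{(0)}$ with
$j_\theta(0)=0$. For $\theta\in\Xad$ and $0<\eps\le1$,
\[
 \norm{I_\theta^\eps}_{L^\infty(Q_T)}\le C\eps,\qquad
 \norm{I_\theta^\eps-\eps i_\theta}_*\le C\eps^2,\qquad
 \norm{I_\theta^\eps-\eps i_\theta-\eps^2j_\theta}_*\le C\eps^3 .
\]
In particular, $\norm{I_{\theta_1}^\eps-I_{\theta_2}^\eps}_*\le C\eps^2$ whenever
$\theta_1$ and $\theta_2$ share the pair $(\beta-\gamma,d_I)$.
\end{theorem}

\begin{proof}
The first bound is part of \eqref{eq:bounds}. Set
$(Wg)(t)=\int_0^te^{(t-r)L_\theta}\bigl(\beta g(r)\bigr)\dd r$, so that
$\norm{Wg}_*\le C\norm g_{L^\infty(Q_T)}$ by (H3). Since
$z_0=(S_\theta^{(0)},i_\theta)$, equation \eqref{eq:split} and (H2) give
\[
 I_\theta^\eps-\eps i_\theta=-\eps^2\,Wk_\eps(z_\eps),\qquad
 j_\theta=-Wk_0(z_0).
\]
The function $k$ is bounded and Lipschitz on $D$. Hence $|k_\eps(z_\eps)|\le C$,
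and $|k_\eps(z_\eps)-k_0(z_0)|\le C\eps$ by \eqref{eq:lip}. These give the second
and third bounds. The last claim follows because $i_{\theta_1}=i_{\theta_2}$.
\end{proof}

\subsection{Prevalence growth and the persistence threshold}

Fix $\theta$ and suppose that $i_0\not\equiv0$. In this subsection $\norm\cdot$
and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. The operator $L_\theta$ is
self-adjoint with compact resolvent. Its largest eigenvalue $\lambda_*$ is simple
and has a strictly positive eigenfunction $\phi$ with $\norm\phi=1$
\cite[Proposition~2.4 and Theorem~4.5]{AtEG}. Let $\mathfrak g>0$ be the gap to
the next eigenvalue, and put
\[
 c_1=\langle i_0,\phi\rangle>0,\qquad\rho=\norm{i_0-c_1\phi}/c_1 .
\]
The basic reproduction number is $\Rzero=\sup_{0\ne v\in H^1}b(v)/a(v)$, where
$b(v)=\int\beta v^2$ and $a(v)=\int(d_I|\nabla v|^2+\gamma v^2)$.

For $0\le s<t\le T$ and a nonnegative $U\in L^1(0,t)$, define
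\begin{align*}
 \Lambda^\eps&=\frac1{t-s}\log\frac{\norm{u_\eps(t)}}{\norm{u_\eps(s)}},&
 \mathcal E&=\frac{\log(1+\rho^2e^{-2\mathfrak gs})}{2(t-s)},\\
 A_U(r)&=\frac{\bb}{s_*}\int_0^re^{\bb\tau}U(\tau)\dd\tau,&
 B_U&=\frac{A_U(t)}{t-s}.
\end{align*}
For $\eps>0$, $\Lambda^\eps$ is the growth rate of $\norm{I_\theta^\eps}$. The
linear growth rate is the case $\eps=0$, for which we may take $U=0$ below.

\begin{theorem}[Growth bounds]\label{thm:growth}
Let $\eps\in[0,1]$, and suppose that $\eps\norm{u_\eps(r)}_{L^\infty}\le U(r)$ for
almost every $r\in(0,t)$. Then
\begin{equation}\label{eq:bracket}
 \Lambda^\eps\le\lambda_*\le\Lambda^\eps+\mathcal E+B_U .
\end{equation}
Let $\widehat\Lambda$ be the growth rate computed from measurements of the two
norms with relative errors at most $\delta_{\rm obs}<1$, and put
$d_{\rm obs}=\frac1{t-s}\log\frac{1+\delta_{\rm obs}}{1-\delta_{\rm obs}}$. Then
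\begin{equation}\label{eq:measured}
 \widehat\Lambda-d_{\rm obs}\le\lambda_*\le
 \widehat\Lambda+\mathcal E+B_U+d_{\rm obs}.
\end{equation}
If the left member of \eqref{eq:measured} is positive, then $\Rzero>1$. If the
right member is negative, then $\Rzero<1$.
\end{theorem}

\begin{proof}
Write $u=u_\eps$. We claim that
\begin{equation}\label{eq:chain}
 c_1e^{\lambda_*t-A_U(t)}\le\norm{u(t)}\le e^{\lambda_*(t-s)}\norm{u(s)}
 \le c_1e^{\lambda_*t}\bigl(1+\rho^2e^{-2\mathfrak gs}\bigr)^{1/2}.
\end{equation}
By \eqref{eq:bounds}, the loss term in \eqref{eq:split} satisfies
$0\le\eps\beta k_\eps(z_\eps)\le A_U'u$. Testing with $\phi$ gives
$\langle u,\phi\rangle'\ge(\lambda_*-A_U')\langle u,\phi\rangle$, and integration
yields the first inequality. Since the loss is nonnegative, (H2) and (H3) give
\[
 0\le u(t)\le e^{(t-s)L_\theta}u(s),\qquad0\le u(s)\le e^{sL_\theta}i_0 .
\]
Taking norms gives the other two inequalities, once $i_0$ is split into
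$c_1\phi$ and its orthogonal complement.

All members of \eqref{eq:chain} are positive. The ratio of the third to the
second is $e^{(t-s)(\lambda_*-\Lambda^\eps)}$. It lies between $1$ and the ratio
of the fourth to the first, which is $e^{(t-s)(\mathcal E+B_U)}$. This proves
\eqref{eq:bracket}, and \eqref{eq:measured} follows from
$|\widehat\Lambda-\Lambda^\eps|\le d_{\rm obs}$.

It remains to pass from $\lambda_*$ to $\Rzero$, as in \cite{ABLN}. We have
$b(v)-a(v)\le\lambda_*\norm v^2$, with equality at $v=\phi$. Thus $\lambda_*>0$
gives $\Rzero>1$. If $\lambda_*<0$, then $b(v)-a(v)\le\lambda_*b(v)/\bb$, so
$\Rzero\le(1-\lambda_*/\bb)^{-1}<1$.
\end{proof}

An admissible $U$ always exists by \eqref{eq:bounds}, and the size of $i_0$ is
unrestricted. The lower bound in \eqref{eq:bracket} therefore applies to every
nonzero bounded initial infection.

\section{Discussion}\label{sec:discussion}

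The posterior limit rests only on Proposition~\ref{prop:forward} and
Lemma~\ref{lem:hellinger}. The table shows what takes the place of each step in
the earlier proof.

\begin{center}\small
\begin{tabular}{p{0.23\textwidth}p{0.38\textwidth}p{0.28\textwidth}}
\hline
Step & In \cite{Duong} & Here\\
\hline
Positivity and bounds & Truncation, negative parts and comparison
(Theorem~3.1) & Invariance of $\K$\\
Continuity in $\theta$ & Energy estimate for differences (Theorem~3.3)
& Invariance of $\K$\\
Rate in $\eps$ & Energy estimate for a remainder (Theorem~5.1)
& Inequality \eqref{eq:contraction}, which also gives existence\\
Incidence data & Further expansion (Corollary~5.5) & Same argument as prevalence\\
Hellinger bound & Lower and difference bounds for normalizing constants
(Theorem~4.3) & The normalizing constants cancel\\
\hline
\end{tabular}
\end{center}

The intermediate theorems of \cite{Duong} contain more than the posterior limit
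requires. They give Lipschitz dependence on $\theta$ in the energy norm, and
stability under forward errors that are small only in $L^2(\mu_0)$. These are
useful for numerical approximation and are not reproved here. Neither are the
uniform spectral estimates and the threshold approximation results of that
paper.

\medskip
\noindent\textbf{Concluding remarks.}\enspace
The Gaussian form of the noise was used only to bound $\Phi_\eps-\Phi_{\eps'}$.
The same proof gives the rate $O(\eps)$, uniformly for bounded data, for any
additive rescaled noise with a positive density whose logarithm is locally
Lipschitz. The hypothesis $S_0\ge s_*>0$ has a more basic role, since it makes
$h_\eps$ Lipschitz up to $\eps=0$. A susceptible density that vanishes on part of
the domain would call for a different argument.

\end{document}
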